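# ON THE BEST ORDER OF CONSISTENCY OF A KERNEL DENSITY ESTIMATE AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ARIMOTO (1972) showed that, at a point where a density satisfies a Lipschitz condition of order $\beta$, a suitable kernel estimate has bias $O(h^\beta)$ and mean square error $O(n^{-2\beta/(2\beta+1)})$. We ask how far these orders can be improved at almost every such point of one fixed density. The bandwidths are non-random and tend to zero, and they may depend on the density and on the point.

Under tail, moment and continuity conditions on the kernels, the bias at almost every such point is $o\{h^\beta(\log 1/h)^{-1-\beta}\}$ along a sequence of bandwidths. The mean square error then gains the factor $(\log n)^{(2\beta+2)/(2\beta+1)}$ along a sequence of sample sizes. For $\beta<2$ and non-negative kernels bounded below near the origin, both logarithmic exponents are best possible, and an integral test gives the exact boundary. The lower bound holds for a single density, at almost every point of its support, and for all bandwidth sequences tending to zero. For a class of kernels of arbitrarily high order we show that the gain is still at most a power of the logarithm, but we do not determine that power.

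## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a density $f$ on the real line. We consider the estimate

$$p_{n,h}(x)=\frac1n\sum_{k=1}^n K_h(x-X_k),\qquad 0<h\le 1. \tag{1.1}$$

Write $R_hv=K_h*v-v$. The bias of (1.1) is $R_hf(x)$, and its mean square error is

$$\mathrm{MSE}_{n,h}(x)=\{R_hf(x)\}^2+\frac1n\bigl\{K_h^2*f(x)-(K_h*f(x))^2\bigr\}. \tag{1.2}$$

Throughout, $\beta>0$ is fixed, $\nu=[\beta]$, and $c,C$ denote positive constants. We use three conditions on the kernels:

$$|K_h(u)|\le Ch^{-1}(1+|u|/h)^{-1-\alpha}\quad\text{for some }\alpha>\beta, \tag{1.3}$$

$$\int K_h(u)\,du=1,\qquad \int u^kK_h(u)\,du=0\quad(1\le k\le\nu), \tag{1.4}$$

$$h\mapsto K_h\text{ is continuous in }L^1,\qquad \lim_{t\to0}\sup_h\int|K_h(u+th)-K_h(u)|\,du=0. \tag{1.5}$$

The first two are those of ARIMOTO (1972), whose parameter is $\lambda=1/h$. The third is automatic for the kernels $h^{-1}K(u/h)$ of PARZEN (1962).

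We call $x$ a *point of order $\beta$* of $f$ if there is a polynomial $P_x$ of degree less than $\beta$ such that

$$\int_{x-t}^{x+t}|f(y)-P_x(y)|\,dy=O(t^{1+\beta}),\qquad t\to0. \tag{1.6}$$

Each of Arimoto's two smoothness hypotheses, the integrated one and the pointwise one, implies (1.6). Under either of them he obtained

$$R_hf(x)=O(h^\beta),\qquad \mathrm{MSE}_{n,h_n}(x)=O(n^{-2\beta/(2\beta+1)}) \tag{1.7}$$

for a suitable non-random sequence $h_n\to0$.

At a single point (1.7) cannot be improved: take a non-negative kernel and $f(y)=f(x)+|y-x|^\beta$ near $x$. Our question is what happens on a set of points of positive measure.

Call $\eta:(0,1]\to(0,1]$ a *gauge* if it is non-decreasing and $\eta(h^2)\ge c\,\eta(h)$. Examples are $(\log e/h)^{-p}$ with $p\ge0$, and every gauge is bounded below by a multiple of one of these. Put

$$\tau(h)=h^\beta\eta(h)^{1+\beta},\qquad r_n=n^{-2\beta/(2\beta+1)}\,\eta(1/n)^{(2\beta+2)/(2\beta+1)}. \tag{1.8}$$

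The answer depends on the integral

$$\int_0^1\eta(h)\,\frac{dh}h. \tag{1.9}$$

Suppose that (1.3)–(1.5) hold and that (1.9) diverges. Then, at almost every point of order $\beta$, the bias is $o(\tau(h))$ along a sequence of bandwidths, and the mean square error can be made $o(r_n)$ along a sequence of sample sizes (Theorem 1, Corollary 1). If (1.9) converges, and the kernels are also non-negative and bounded below near the origin, then for one density both statements fail at almost every point of its support (Theorem 2, Corollary 2). Theorem 3 gives an example of the same kind, with an unspecified power of the logarithm, for a class of kernels of higher order.

FARRELL (1972) and STONE (1980) showed that the rate in (1.7) cannot be improved uniformly over a smoothness class. Their unfavourable densities change with $n$, and BROWN, LOW and ZHAO (1997) showed how different the behaviour at a fixed density can be. HAZELTON (1998) and SAIN and SCOTT (2002) studied zeros of the bias of smooth densities, at bandwidths which do not tend to zero. Like theirs, the bandwidths in our upper bound require knowledge of $f$. On the difficulty of choosing local bandwidths from the data, see DEVROYE and LUGOSI (2000).

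The closest results known to us belong to real analysis. Extending LLORENTE and NICOLAU (2014), CASTRO, LLORENTE and NICOLAU (2018) approximated integrated differences of a globally Hölder function by a martingale with bounded increments. For such an $f$ and dilates of a compactly supported kernel, their approximation implies that $\int_0^1h^{-\beta-1}|R_hf(x)|\,dh<\infty$ at almost every point where the bias is ultimately of one sign. This yields the power $1$ of the logarithm, whereas the exact power for non-negative kernels turns out to be $1+\beta$. MOZOLYAKO and NICOLAU (2019) proved that divided differences of a Hölder function are almost everywhere either small on many scales or oscillating. They also built one-sided examples from sparse narrow blocks, as we do in Theorem 2.

## 2. Main Results

We begin with the improvement of (1.7). It needs no hypothesis on $f$ away from the points considered.

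**THEOREM 1.** *Suppose that*

(i) *the kernels satisfy (1.3), (1.4) and (1.5), and that*

(ii) *$f$ is a density and $\eta$ is a gauge.*

*Then at almost every point $x$ of order $\beta$, either $R_hf(x)=0$ for arbitrarily small $h$, or*

$$\int_0^1\min\Bigl\{1,\frac{|R_hf(x)|}{\tau(h)}\Bigr\}\,\eta(h)\,\frac{dh}h<\infty. \tag{2.1}$$

*In particular, if (1.9) diverges, then $\liminf_{h\to0}|R_hf(x)|/\tau(h)=0$ at almost every point of order $\beta$.*

The idea is that local averages of the bias nearly vanish. A bias which is positive on a closed set must therefore be balanced in the gaps of that set, and a gap $J$ can supply only an amount $|J|^{1+\beta}$. To sustain a bias $\tau(h)$ on an interval of length $h$, gaps of relative length $\eta(h)$ are needed, and their total length must be finite.

We need some notation and two lemmas, valid for every $f\in L^1$. Fix $\gamma$ with $\beta<\gamma<\min(\alpha,\nu+1)$. Let $w(u)=c(1+u^2)^{-(1+\gamma)/2}$ have integral $1$, and let $w_s(u)=s^{-1}w(u/s)$. Thus $w_s(u)$ is comparable with $s^\gamma(s+|u|)^{-1-\gamma}$. Put

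$$\|v\|_{x,s}=(|v|*w_s)(x),\qquad \omega(v;x,s)=\inf_P\|v-P\|_{x,s},\qquad \omega(x,s)=\omega(f;x,s),$$

where $P$ runs over the polynomials of degree at most $\nu$. We have

$$|K_h|\le Cw_h,\qquad w_s*w_\ell\le Cw_\ell\quad(s\le\ell),\qquad \|v\|_{x,s}\le C\|v\|_{x',s}\quad(|x-x'|\le s). \tag{2.2}$$

For the middle inequality, split $\int w_s(u)w_\ell(y-u)\,du$ at $|u|=(\ell+|y|)/2$.

**LEMMA 1.** *For $h\le\ell\le1$ and all $z$,*

$$\|R_hf\|_{z,\ell}\le C\omega(z,\ell),\qquad |(w_\ell*R_hf)(z)|\le C(h/\ell)^\gamma\,\omega(z,\ell). \tag{2.3}$$

*Proof.* By (1.4), $R_hf=R_h(f-P)$, so the first inequality follows from (2.2). Since $w_\ell*R_h(f-P)=(R_hw_\ell)*(f-P)$, the second will follow from $|R_hw_\ell|\le C(h/\ell)^\gamma w_\ell$.

Fix $y$ and put $d=\ell+|y|$. Let $T(u)$ be the Taylor polynomial of degree $\nu$ of $w_\ell(y-u)$ at $u=0$. Then

$$R_hw_\ell(y)=\int K_h(u)\{w_\ell(y-u)-T(u)\}\,du,\qquad |w_\ell^{(k)}(y)|\le Cd^{-k}w_\ell(y).$$

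For $|u|\le d/2$, the expression in braces is bounded by $C(|u|/d)^{\nu+1}w_\ell(y)\le C(|u|/\ell)^\gamma w_\ell(y)$. For $|u|>d/2$, we have $|T(u)|\le C(|u|/\ell)^\gamma w_\ell(y)$ and $|K_h(u)|\le C(h/\ell)^\gamma w_\ell(y)$. It remains to use $\int w_\ell=1$ and $\int|u|^\gamma|K_h(u)|\,du\le Ch^\gamma$. ∎

**LEMMA 2.** *Fix $z$ and $\ell\le1$, and put $a(s)=\int\omega(x,s)\,w_\ell(z-x)\,dx$. For $s\le h\le\ell$ we have $a(s)\le C\omega(z,\ell)$ and*

$$a(s)\le C\|R_hf\|_{z,\ell}+C(s/h)^\gamma a(h). \tag{2.4}$$

*Proof.* The first bound follows from (2.2). Let $\varphi$ be a smooth density supported in $[-1,1]$. For $0<\sigma<1$ put $G=K_h*\varphi_{\sigma h}$ and $H=K_h-G$, where $\varphi_s(u)=s^{-1}\varphi(u/s)$. Then $H$ satisfies (1.3) uniformly in $\sigma$. By (1.5), $\varepsilon=\sup_h\|H\|_1$ tends to $0$ with $\sigma$.

Consider $\int|H(u)|w_\ell(y-u)\,du$, and put $d=\ell+|y|$. The part $|u|\le d/2$ is at most $C\varepsilon w_\ell(y)$. The rest is at most

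$$C\min\{(\ell/d)^{\alpha-\gamma},\ \varepsilon(d/\ell)^{1+\gamma}\}\,w_\ell(y).$$

Hence we can fix $\sigma$, independently of $h$ and $\ell$, so that

$$|H|*w_\ell\le\tfrac12w_\ell. \tag{2.5}$$

For this $\sigma$ we have $|G^{(k)}|\le Ch^{-k}w_h$ for $k\le\nu+1$.

Fix $x$ and $P$, and put $v=G*(f-P)$ and $V=\|f-P\|_{x,h}$. Then $\|v\|_{x,h}\le CV$, and $|v^{(k)}(y)|\le Ch^{-k}V$ for $|y-x|\le h$. If $T$ is the Taylor polynomial of degree $\nu$ of $v$ at $x$, it follows that

$$\|v-T\|_{x,h}\le CV,\qquad |v(y)-T(y)|\le CV(|y-x|/h)^{\nu+1}\quad(|y-x|\le h).$$

Use $w_s(u)\le Cs^\gamma|u|^{-1-\gamma}$ for $|u|\le h$, and $w_s(u)\le C(s/h)^\gamma w_h(u)$ for $|u|>h$. This gives $\|v-T\|_{x,s}\le C(s/h)^\gamma V$. As $G*P$ is a polynomial of degree at most $\nu$, we obtain

$$\omega(G*f;x,s)\le C(s/h)^\gamma\omega(x,h).$$

Now $f=-R_hf+H*f+G*f$, and $\omega(\cdot\,;x,s)$ is a seminorm. By Minkowski's inequality,

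$$\omega(x,s)\le\|R_hf\|_{x,s}+\int|H(u)|\,\omega(x-u,s)\,du+C(s/h)^\gamma\omega(x,h).$$

Integrate against $w_\ell(z-x)$. By (2.5) the middle term gives at most $a(s)/2$, which is finite, and (2.4) follows. ∎

*Proof of Theorem 1.* We proceed in four steps.

*Step 1: reduction to a compact set.* By (1.3) and (1.5), $R_hf(x)$ is continuous in $h$. If it has no arbitrarily small zeros, it therefore has one sign for small $h$. For each $L$, the set of $x$ admitting a polynomial $P_x$ of degree less than $\beta$ with

$$\max_k|P_x^{(k)}(x)|\le L,\qquad \int_{x-t}^{x+t}|f-P_x|\le Lt^{1+\beta}\quad(0<t\le1) \tag{2.6}$$

is closed. These sets exhaust the points of order $\beta$.

Suppose the theorem false. Then there are $L$, $h_0\le1$ and a compact set $E$, of positive measure and diameter at most $1/2$, on which (2.6) holds, (2.1) fails, and

$$R_hf(x)\ge0\qquad(x\in E,\ h\le h_0). \tag{2.7}$$

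Here we have replaced $f$ by $-f$ if necessary; positivity of $f$ will not be used.

We decompose $f$ as in CALDERÓN and ZYGMUND (1961). For $x,y\in E$ and $t=|x-y|$, (2.6) gives $\int_{x-t}^{x+t}|P_x-P_y|\le Ct^{1+\beta}$. Hence

$$|(P_x-P_y)^{(k)}(x)|\le C|x-y|^{\beta-k}\qquad(0\le k<\beta).$$

Let $\nu'$ be the largest integer less than $\beta$. Let $\mathrm{Lip}\,\beta$ be the space of functions whose derivatives up to order $\nu'$ are bounded, the last one satisfying a Lipschitz condition of order $\beta-\nu'$. Whitney's extension theorem (STEIN 1970, Chapter VI, Theorem 4) states that polynomials indexed by a closed set, with bounded coefficients and satisfying the last inequalities, are the Taylor polynomials of some $g\in\mathrm{Lip}\,\beta$ on the line. So $f=g+b$, where

$$\int_{x-t}^{x+t}|b|\le Ct^{1+\beta}\qquad(x\in E,\ t\le1). \tag{2.8}$$

In particular, $b=0$ almost everywhere on $E$.

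The functions $R_hg$ are bounded in $\mathrm{Lip}\,\beta$. On any interval $J$, each is therefore within $C|J|^\beta$ of a polynomial of degree at most $\nu$. Equivalence of norms on these polynomials gives

$$\sup_J|R_hg|\le\frac{C_\nu}{|J|}\int_J|R_hg|+C|J|^\beta, \tag{2.9}$$

where $C_\nu\ge1$ depends only on $\nu$.

*Step 2: the gaps.* Put $\delta=2^{-4-\gamma}/C_\nu$. Dyadic intervals are taken closed on the left and open on the right. By the density theorem there is a dyadic interval $Q_0$ with $|Q_0|\le h_0$ and $|Q_0\setminus E|\le\delta^2|Q_0|$.

Let $\mathcal J$ be the family of maximal dyadic $J\subset Q_0$ with $|J\setminus E|>\delta|J|$. These intervals are disjoint, cover $Q_0\setminus E$, and satisfy

$$|J\setminus E|\le2\delta|J|,\qquad \sum_{J\in\mathcal J}|J|\le\delta|Q_0|. \tag{2.10}$$

In particular each of them meets $E$. Remove from the middle half of $Q_0$ the concentric triples of all $J\in\mathcal J$. The remaining set $Z$ lies in $E$ and has positive measure. We shall prove (2.1) almost everywhere on $Z$, which is a contradiction. From now on constants may depend on $f$, $g$ and $Q_0$.

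Let $z\in Z$ and $h\le\ell\le|Q_0|$. With $c_J$ the centre of $J$, put

$$S=S(z,\ell)=\sum_{J\in\mathcal J\cup\{Q_0\}}\frac{|J|^{1+\beta}\,\ell^\gamma}{(\ell+|J|+|z-c_J|)^{1+\gamma}}. \tag{2.11}$$

On each $J\in\mathcal J$ the weight $w_\ell(z-y)$ varies by a factor of at most $2^{1+\gamma}$, and it is comparable with $\ell^\gamma(\ell+|J|+|z-c_J|)^{-1-\gamma}$. Outside $Q_0$, the integrals of $|b|$ and $|R_hg|$ against this weight are at most $C\ell^\gamma\le CS$. Thus (2.8) and (2.2) give

$$\|R_hb\|_{z,\ell}\le C\|b\|_{z,\ell}\le CS,$$

while (2.9) and (2.10) give

$$\int_{E^c}|R_hg(y)|\,w_\ell(z-y)\,dy\le2^{2+\gamma}\delta C_\nu\|R_hg\|_{z,\ell}+CS=\tfrac14\|R_hg\|_{z,\ell}+CS.$$

By the bound for $R_hb$, the last inequality also holds with $f$ in place of $g$. On the other hand, (2.7) implies

$$\|R_hf\|_{z,\ell}\le(w_\ell*R_hf)(z)+2\int_{E^c}|R_hf(y)|\,w_\ell(z-y)\,dy.$$

Using Lemma 1, we conclude that

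$$\|R_hf\|_{z,\ell}\le C(h/\ell)^\gamma\omega(z,\ell)+CS(z,\ell). \tag{2.12}$$

*Step 3: iteration.* By (2.4) and (2.12), for $s\le h\le\ell$,

$$a(s)\le C_1\{(h/\ell)^\gamma\omega(z,\ell)+S+(s/h)^\gamma a(h)\}.$$

We iterate this in the manner of Campanato. Fix $\gamma'\in(\beta,\gamma)$ and a power $M\ge2$ of $2$ with $C_1M^{-\gamma}\le\frac12M^{-\gamma'}$. Take $h=M^{-i}\ell$ and $s=h/M$, and start from $a(\ell)\le C\omega(z,\ell)$. Induction gives

$$a(M^{-i}\ell)\le C\{M^{-i\gamma'}\omega(z,\ell)+S(z,\ell)\},\qquad i\ge0, \tag{2.13}$$

with $C$ independent of $i$, $z$ and $\ell$.

*Step 4: summation over scales.* Choose $q$ with

$$\frac1{1+\gamma}<q<\frac1{1+\beta},$$

and put $\Phi(t)=\min(t,t^q)$. This function is increasing, concave and subadditive, and $\Phi(\theta t)\le\max(\theta,\theta^q)\Phi(t)$.

Let $\ell$ run through the dyadic lengths not exceeding $|Q_0|$. Let $\mathcal D_\ell$ be the family of dyadic intervals of length $\ell$ meeting $Z$, and pick $z_Q\in Q\cap Z$ for each of them. Put

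$$N(\ell)=\eta(\ell)\sum_{Q\in\mathcal D_\ell}\ell\,\Phi\Bigl(\frac{\omega(z_Q,\ell)}{\tau(\ell)}\Bigr),\qquad N^*(\ell)=\eta(\ell)\sum_{Q\in\mathcal D_\ell}\ell\,\Phi\Bigl(\frac{S(z_Q,\ell)}{\tau(\ell)}\Bigr).$$

We first show that $\sum_\ell N^*(\ell)<\infty$. By subadditivity, each term of (2.11) may be treated separately. Put $d=\max(\ell,|J|)$. Since $q(1+\gamma)>1$,

$$\sum_{Q\in\mathcal D_\ell}\ell\,(1+|z_Q-c_J|/d)^{-q(1+\gamma)}\le Cd.$$

So $J$ contributes to $N^*(\ell)$ at most

$$C\eta(\ell)\,d\;\Phi\Bigl(\frac{|J|^{1+\beta}\ell^\gamma}{d^{1+\gamma}\tau(\ell)}\Bigr). \tag{2.14}$$

For $\ell\ge|J|$, put $t=|J|/(\ell\eta(\ell))$. Then (2.14) equals $C|J|\min(t^\beta,t^{q(1+\beta)-1})$. The second exponent is negative, and $t$ at least doubles when $\ell$ is halved. For $\ell<|J|$, (2.14) is at most

$$C|J|\,\eta(\ell)^{1-q(1+\beta)}(\ell/|J|)^{q(\gamma-\beta)}\le C|J|(\ell/|J|)^{q(\gamma-\beta)}.$$

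In both ranges the sum over $\ell$ is at most $C|J|$. By (2.10), $\sum_\ell N^*(\ell)<\infty$.

Next let $s=M^{-i}\ell$ and $Q\in\mathcal D_\ell$. By (2.2) and (2.13),

$$\frac s\ell\sum_{Q'\in\mathcal D_s,\;Q'\subset Q}\omega(z_{Q'},s)\le\frac C\ell\int_Q\omega(x,s)\,dx\le C\{M^{-i\gamma'}\omega(z_Q,\ell)+S(z_Q,\ell)\}.$$

If $\ell\le M^{-i}$, then $s\ge\ell^2$, and so $\tau(\ell)\le CM^{i\beta}\tau(s)$. Jensen's inequality and $\eta(s)\le\eta(\ell)$ now give

$$N(M^{-i}\ell)\le CM^{-iq(\gamma'-\beta)}N(\ell)+CM^{i\beta}N^*(\ell).$$

Fix $i$ so large that the first coefficient is at most $1/2$. Since each $N(\ell)$ is finite, it follows that $\sum_\ell N(\ell)<\infty$.

Finally let $\ell/2<h\le\ell$. By (2.3), $\ell^{-1}\int_Q|R_hf|\le C\omega(z_Q,\ell)$. Another use of Jensen's inequality gives

$$\eta(h)\int_Z\Phi\bigl(|R_hf(x)|/\tau(h)\bigr)\,dx\le CN(\ell).$$

Integrate with respect to $dh/h$ and sum over $\ell$. As $\Phi(t)\ge\min(1,t)$, (2.1) holds almost everywhere on $Z$. This is the required contradiction. ∎

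For the mean square error we obtain the following.

**COROLLARY 1.** *Suppose that the conditions of Theorem 1 hold and that (1.9) diverges. Then for almost every point $x$ of order $\beta$ there is a non-random sequence $h_n\to0$, depending on $f$ and $x$, such that*

$$\mathrm{MSE}_{n,h_n}(x)=o(n^{-2\beta/(2\beta+1)}),\qquad \liminf_{n\to\infty}\frac{\mathrm{MSE}_{n,h_n}(x)}{r_n}=0. \tag{2.15}$$

*Proof.* Constants may now depend on $x$. Since $K_h^2\le Ch^{-1}w_h$, the variance is at most $C/(nh)$ wherever the maximal function of $f$ is finite, hence almost everywhere. If the bias has arbitrarily small zeros, let $h_n$ run through them so slowly that $h_n\ge1/\log n$ for large $n$. This gives (2.15).

Otherwise we may assume (2.1) both for $\eta$ and for the constant gauge $1$. The latter gives

$$\min_{s\le h\le2s}h^{-\beta}|R_hf(x)|\to0\qquad(s\to0).$$

Take $s=B_nn^{-1/(2\beta+1)}$, with $B_n\to\infty$ sufficiently slowly. The minimizing bandwidths satisfy the first half of (2.15).

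There is also a sequence $h\to0$ along which $R_hf(x)=o(\tau(h))$. Fix $B\ge1$, and associate with each such $h$ the sample size $n=\lceil B/(h\tau(h)^2)\rceil$. For small $h$ we have $1/n\ge h^{2\beta+2}$, so $\eta(1/n)\ge c\eta(h)$ with $c$ independent of $B$. Hence

$$r_n\ge cB^{-2\beta/(2\beta+1)}\tau(h)^2,\qquad \mathrm{MSE}_{n,h}(x)\le\{C/B+o(1)\}\tau(h)^2.$$

Letting $B$ grow slowly, we obtain pairs $(n,h)$ with $n\to\infty$, $h\to0$ and $\mathrm{MSE}_{n,h}(x)/r_n\to0$. Use these bandwidths for these $n$. The first half of (2.15) is preserved, because $r_n\le n^{-2\beta/(2\beta+1)}$. ∎

We turn to the examples. By a *$\mathrm{Lip}\,\beta$ density on $[0,1]$* we mean a density which vanishes outside $[0,1]$ and agrees on $[0,1]$ with a strictly positive function of class $\mathrm{Lip}\,\beta$. Every point of $(0,1)$ is then of order $\beta$.

**THEOREM 2.** *Suppose that*

(i) *$0<\beta<2$, and the kernels satisfy (1.3) and (1.4),*

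(ii) *$K_h\ge0$, and $K_h(u)\ge c_0/h$ for $|u|\le c_0h$, with some $c_0\in(0,1]$, and that*

(iii) *$\eta$ is a gauge for which (1.9) converges.*

*Then there is a $\mathrm{Lip}\,\beta$ density $f$ on $[0,1]$ such that*

$$\lim_{h\to0}\frac{R_hf(x)}{\tau(h)}=\infty\qquad\text{for almost every }x\in[0,1]. \tag{2.16}$$

The conditions on the kernels in Theorems 1 and 2 hold for the normal, uniform and Epanechnikov kernels when $\beta<2$. They hold for the Fejér and Cauchy kernels when $\beta<1$.

*Proof.* By (iii), $\sum\eta(2^{-j})<\infty$. We can therefore choose numbers $\delta_j\in\{2^{-1},2^{-2},\dots\}$ with

$$\sum_{j\ge0}\delta_j<\infty,\qquad \delta_j/\eta(2^{-j})\to\infty. \tag{2.17}$$

For each dyadic $Q\subset[0,1)$ of length $2^{-j}$, let $J_Q$ be the dyadic interval of length $\delta_j2^{-j}$ whose left end is the centre of $Q$. Let $\kappa(x)$ be the number of these intervals containing $x$. Since $\int\kappa=\sum\delta_j$, it is finite almost everywhere.

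Let $\kappa_Q$ be the number of intervals $J_{Q'}$ strictly containing $J_Q$. Distinct dyadic intervals have distinct centres. So such a $J_{Q'}$ has the centre of $Q$ in its interior, and therefore contains $Q$. Thus

$$\kappa_Q\le\kappa(x)\qquad(x\in Q). \tag{2.18}$$

Fix a smooth density $\phi$ with compact support in $(0,1)$. Let $\phi_Q$ be its composition with the increasing affine map of $J_Q$ onto $[0,1)$. Define

$$g=\sum_Q2^{-\kappa_Q}|J_Q|^\beta\phi_Q,\qquad f=c\,(1+g)1_{[0,1]},$$

where $c$ makes $f$ a density. The functions $|J_Q|^\beta\phi_Q$ are bounded in $\mathrm{Lip}\,\beta$, and those with a given value of $\kappa_Q$ have disjoint supports. Their sum is then bounded in $\mathrm{Lip}\,\beta$ uniformly in that value, since at most two terms enter any difference. The factors $2^{-\kappa_Q}$ now show that $g\in\mathrm{Lip}\,\beta$.

Let $x\in(0,1)$ with $\kappa(x)<\infty$. The function $1_{[0,1]}$ and the finitely many terms with $x\in J_Q$ are bounded, and smooth near $x$. By Taylor's formula, (1.3) and (1.4), they contribute $O(h^\gamma)$ to $R_hf(x)$. Every other term is non-negative and vanishes at $x$, so its contribution is non-negative.

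Let $j=j(h)$ be the least integer with $2^{-j}\le c_0h$, and let $Q$ be the dyadic interval of length $2^{-j}$ containing $x$. For small $h$ we have $x\notin J_Q$. By (ii) and (2.18), this term contributes to $R_hg(x)$ at least

$$c_0h^{-1}\,2^{-\kappa(x)}(\delta_j2^{-j})^{1+\beta}.$$

By (2.17), $h^\gamma$ is negligible in comparison. Hence, for small $h$,

$$R_hf(x)\ge c(x)\,h^\beta\delta_{j(h)}^{1+\beta}, \tag{2.19}$$

and (2.16) follows from (2.17). ∎

The next corollary shows that neither half of (2.15) can be improved.

**COROLLARY 2.** *Suppose that the conditions of Theorem 2 hold, and let $\varepsilon_n$ be positive numbers tending to zero. Then there is a $\mathrm{Lip}\,\beta$ density on $[0,1]$ such that, for almost every $x\in[0,1]$ and every non-random sequence $h_n\to0$,*

$$\lim_{n\to\infty}\frac{\mathrm{MSE}_{n,h_n}(x)}{r_n}=\infty,\qquad \limsup_{n\to\infty}\frac{\mathrm{MSE}_{n,h_n}(x)}{\varepsilon_nn^{-2\beta/(2\beta+1)}}=\infty. \tag{2.20}$$

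*The exceptional null set does not depend on the sequence $h_n$.*

*Proof.* Take the density of Theorem 2 and a point $x\in(0,1)$ with $\kappa(x)<\infty$. By (1.3) and (1.4), $\int_{|u|\le Ch}K_h\ge1/2$ for a suitable $C$. By Schwarz's inequality and (1.2), the variance is then at least $c/(nh)$ for small $h$.

Put $h_n^*=1/(nr_n)$, so that $r_n=(h_n^*)^{2\beta}\eta(1/n)^{2\beta+2}$. Fix $B\ge1$. If $h_n\le h_n^*/B$, the variance is at least $cBr_n$. Otherwise $h_n\ge1/n$ for large $n$, and so $\tau(h_n)^2\ge B^{-2\beta}r_n$. In this case (2.16) shows that the squared bias eventually exceeds $Br_n$. As $B$ is arbitrary, the first assertion follows.

For the second, choose increasing $n_k$ with $\varepsilon_{n_k}\le2^{-k(2\beta+3)}$. Put $s_k=n_k^{-1/(2\beta+1)}$ and $j_k=j(s_k)$. In addition to (2.17), require

$$\delta_j\ge2^{-k}\,2^{-(j_k-j)\beta/(1+\beta)}\qquad(j\le j_k,\ k\ge1).$$

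This is possible, since the right sides are at most $1/2$ and have a finite double sum.

For small $h\ge s_k$, (2.19) gives $R_hf(x)\ge c\,2^{-k(1+\beta)}s_k^\beta$. For $h<s_k$, the variance is at least $cs_k^{2\beta}$. So for $n=n_k$ and large $k$,

$$\mathrm{MSE}_{n,h_n}(x)\ge c\,2^{-k(2\beta+2)}s_k^{2\beta}\ge c\,2^k\varepsilon_nn^{-2\beta/(2\beta+1)}.\qquad∎$$

Together, the two corollaries give the integral test.

**COROLLARY 3.** *Suppose that $0<\beta<2$, that the kernels satisfy (1.3)–(1.5) and condition (ii) of Theorem 2, and that $\eta$ is a gauge. Then (1.9) converges if and only if some density has a set of positive measure of points of order $\beta$ at which*

$$\liminf_{n\to\infty}\mathrm{MSE}_{n,h_n}(x)/r_n>0$$

*for every non-random sequence $h_n\to0$.*

For example, take the normal kernel and $\beta=1$. Then $n^{-2/3}(\log n)^{-p}$, $p\ge0$, is such a lower bound for some density exactly when $p>4/3$.

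The proof of Theorem 2 fails for kernels which change sign, since a positive bump then produces negative bias near itself. We repair this negative bias repeatedly at finer scales, as a gambler recovers his losses by raising the stake.

**THEOREM 3.** *Let $\beta>0$ be arbitrary. Suppose that $K_h(u)=h^{-1}K(u/h)$, where*

(i) *$K$ is even, has compact support and bounded variation, and satisfies (1.4), and*

(ii) *$\widehat K(t)=\int K(u)\cos tu\,du\le1$ for all $t$.*

*Then there are a number $p<\infty$ and a $\mathrm{Lip}\,\beta$ density on $[0,1]$ such that, for almost every $x\in[0,1]$,*

$$\lim_{h\to0}h^{-\beta}(\log1/h)^pR_hf(x)=\infty. \tag{2.21}$$

Such kernels exist for every $\beta$. One may take $1-\widehat K=(1-\widehat K_0)^k$, where $2k>\beta$ and $K_0$ is the uniform density on $[-1,1]$.

*Proof.* We may assume that $K$ is supported in $[-1,1]$, and we allow all $h>0$. Let $m$ be the order of the zero at the origin of the entire function $1-\widehat K$. Then $m\ge\nu+1$. Put $\mu(h)=\min(h^m,1)$.

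*Step 1: a block.* Let $\psi\ne0$ be real, smooth, supported in $[-\frac12,\frac12]$, and of integral zero. Put $\chi=-\psi*\psi(-\,\cdot)$. Then

$$R_h\chi(x)=\frac1{2\pi}\int\{1-\widehat K(ht)\}\,|\widehat\psi(t)|^2\cos tx\,dt.$$

By (ii), $R_h\chi(0)/\mu(h)$ is positive. It is continuous in $h$ and has positive limits at $0$ and $\infty$. Also $|(R_h\chi)'|\le C\mu(h)$. After multiplying $\chi$ by a constant, we therefore have, for some $\theta_0\in(0,1]$,

$$R_h\chi(x)\ge\mu(h)\qquad(|x|\le\theta_0,\ h>0).$$

For $0<\sigma\le1/4$ and an interval $I$, put $\chi_I(x)=\chi((x-c_I)/(\sigma|I|))$. Let $v$ be the sum of the $\chi_I$ over any family of disjoint intervals of a common length $\ell$. Then

$$|K_h*v|\le C_2\,\sigma\ell/h,\qquad |R_hv|\le C_\sigma\,\mu(h/\ell), \tag{2.22}$$

with $C_2$ independent of $\sigma$. The first bound follows by partial integration, since $v$ has a primitive bounded by $C\sigma\ell$. The second follows from Taylor's formula.

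Fix $\sigma$ with $2C_2\sigma\le1/4$, and fix a power $\theta$ of $2$ with $2\theta\le\sigma\theta_0$. If $I$ belongs to the family, then

$$R_hv(x)\ge\tfrac34\mu(h/\ell)\qquad(|x-c_I|\le2\theta\ell,\ h>0). \tag{2.23}$$

Indeed, $\chi_I$ contributes at least $\mu(h/(\sigma\ell))$. For $h\le\ell/2$ the other terms contribute nothing. For $h>\ell/2$ they contribute at most $1/4$ in absolute value, while $\mu(h/(\sigma\ell))=1$.

*Step 2: repeated repair.* Let $M\ge4/\theta$ be a power of $2$, to be fixed below, and put $\ell_i=M^{-i}$. We define by induction sets $D_i$ of period $1$, each the union of a family $\mathcal A_i$ of dyadic intervals of length $\ell_i$.

Take $D_0=\mathbb R$. For $I\in\mathcal A_l$ and $i>l$, let $I^{(i)}$ be the half-open interval concentric with $I$ and of half-length $\theta(1+4^{l-i})\ell_l$. It is a union of dyadic intervals of length $\ell_i$. Let $D_i$ be the complement of the union of all $I^{(i)}$ with $I\in\mathcal A_l$ and $l<i$.

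Put $d_i=|D_i\cap[0,1)|$. In passing from $D_i$ to $D_{i+1}$, we remove at least a proportion $2\theta$ of each $I\in\mathcal A_i$, and we add at most the sets $I^{(i)}\setminus I^{(i+1)}$ of earlier levels. Hence

$$d_{i+1}\le(1-2\theta)d_i+2\theta\sum_{l<i}4^{l-i}d_l.$$

Since $4(1-\theta)\ge3$, induction gives $d_i\le(1-\theta)^i$.

Put

$$v_i=\sum_{I\in\mathcal A_i}\chi_I,\qquad A=1+4C_\sigma,\qquad U_k=\sum_{i<k}A^iv_i.$$

We claim that, for a suitable $M$ and all $k$,

$$R_hU_k(x)\ge\tfrac14\mu(h)\qquad(x\notin D_k,\ h>0). \tag{2.24}$$

Such an $x$ lies in $I^{(k)}$ for some $I\in\mathcal A_l$ with $l<k$. Put $\xi=h/\ell_l$. By (2.23), level $l$ contributes at least $\frac34A^l\mu(\xi)$. By (2.22) and the choice of $A$, the earlier levels contribute at most $\frac14A^l\mu(\xi)$ in absolute value.

For a later level $i=l+t<k$, the distance from $x$ to $D_i$ is at least $\frac12\theta4^{-t}\ell_l$. So $R_hv_i(x)=K_h*v_i(x)$, and this vanishes unless $\xi\ge\frac12\theta4^{-t}$. In that case (2.22) gives

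$$|R_hv_i(x)|\le CM^{-t}/\xi\le CM^{-t}(2\cdot4^t/\theta)^{m+1}\mu(\xi).$$

We fix $M$ so large that these bounds, multiplied by $A^{l+t}$ and summed over $t\ge1$, give at most $\frac14A^l\mu(\xi)$. Since $A^l\mu(\xi)\ge\mu(h)$, (2.24) follows.

*Step 3: the density.* For $j\ge2$, let $k_j$ be the least $k$ with $(1-\theta)^k\le j^{-2}$. The derivatives of $U_{k_j}$ up to order $m$ are bounded by $C(AM^m)^{k_j}\le Cj^\rho$, for some $\rho>0$. Hence the series

$$g(x)=\sum_{j\ge2}j^{-\rho-2}\,2^{-j\beta}\,U_{k_j}(2^jx)$$

converges in $\mathrm{Lip}\,\beta$.

By the Borel–Cantelli lemma, almost every $x$ satisfies $2^jx\notin D_{k_j}$ for all large $j$. At such a point the finitely many exceptional terms contribute $O(h^m)$ to $R_hg(x)$. By (2.24) all other terms contribute positively, and for small $h$ the one with $1\le2^jh<2$ contributes at least $\frac14j^{-\rho-2}2^{-j\beta}$. So (2.21) holds with $p=\rho+3$ and

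$$f=c\,(1+\sup|g|+g)\,1_{[0,1]}.\qquad∎$$

The proof of the first half of (2.20) used only (1.3), (1.4), (2.16) and the upper and lower bounds for $f$ on $[0,1]$. Applying it with $\eta(h)=(\log e/h)^{-p/(1+\beta)}$, we obtain our last result.

**COROLLARY 4.** *For the kernels and the density of Theorem 3, for almost every $x\in[0,1]$ and every non-random sequence $h_n\to0$,*

$$\lim_{n\to\infty}n^{2\beta/(2\beta+1)}(\log n)^{2p/(2\beta+1)}\,\mathrm{MSE}_{n,h_n}(x)=\infty.$$

By Theorem 1, any $p$ for which (2.21) holds exceeds $1+\beta$. For kernels which change sign, we do not know the infimum of the possible values of $p$.

## REFERENCES

ARIMOTO, A., (1972): On the Estimation of the Probability Density of a Distribution Function, *Keio Engineering Reports*, vol. 25, no. 9, pp. 113–121.

BROWN, L. D., LOW, M. G. and ZHAO, L. H., (1997): Superefficiency in Nonparametric Function Estimation, *Ann. Statist.*, vol. 25, pp. 2607–2625.

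CALDERÓN, A. P. and ZYGMUND, A., (1961): Local Properties of Solutions of Elliptic Partial Differential Equations, *Studia Math.*, vol. 20, pp. 171–225.

CASTRO, A. J., LLORENTE, J. G. and NICOLAU, A., (2018): Oscillation of Generalized Differences of Hölder and Zygmund Functions, *J. Geom. Anal.*, vol. 28; arXiv:1610.08155.

DEVROYE, L. and LUGOSI, G., (2000): Variable Kernel Estimates: On the Impossibility of Tuning the Parameters, in *High Dimensional Probability II*, Birkhäuser, Boston.

FARRELL, R. H., (1972): On the Best Obtainable Asymptotic Rates of Convergence in Estimation of a Density Function at a Point, *Ann. Math. Stat.*, vol. 43, pp. 170–180.

HAZELTON, M. L., (1998): Bias Annihilating Bandwidths for Kernel Density Estimation at a Point, *Statist. Probab. Lett.*, vol. 38, pp. 305–309.

LLORENTE, J. G. and NICOLAU, A., (2014): Oscillation of Hölder Continuous Functions, *Real Anal. Exchange*, vol. 39; arXiv:1301.4671.

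MOZOLYAKO, P. and NICOLAU, A., (2019): Oscillation of Functions in the Hölder Class, arXiv:1905.04911.

PARZEN, E., (1962): On Estimation of a Probability Density Function and Mode, *Ann. Math. Stat.*, vol. 33, pp. 1065–1076.

SAIN, S. R. and SCOTT, D. W., (2002): Zero-Bias Locally Adaptive Density Estimators, *Scand. J. Statist.*, vol. 29, pp. 441–460.

STEIN, E. M., (1970): *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, Princeton.

STONE, C. J., (1980): Optimal Rates of Convergence for Nonparametric Estimators, *Ann. Statist.*, vol. 8, pp. 1348–1360.
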